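# A Sharp Threshold for Boundedness and Complexity of a Line Search Algorithm with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the modified line search of Berahas, Cao and Scheinberg on convex functions without assuming that its iterates are bounded. Function values carry bounded noise, each gradient estimate may be arbitrary with probability $\delta$, and $\tau$ is the backtracking factor. With exact function values, the known complexity bound allows any $\delta<1/2$ but assumes bounded iterates. We show that without this assumption the threshold is $\tau/(1+\tau)$ in every dimension $n\ge3$. Below it, the iterates converge almost surely, and the expected complexity is $O(LR^2/\epsilon)$ in each fixed dimension, where $R$ is the initial distance to a minimizer. At the threshold the iterates can diverge. Above it, the function values can also stay away from the optimal value forever. We determine the critical moment of the stopping time, extend the upper bounds to noisy function values, and show that a cap on the step size restores the range $\delta<1/2$.

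## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
where $\phi$ is smooth and convex and is observed through noisy values $f(x)$ and random gradient estimates $g$. With probability at least $1-\delta$, an estimate satisfies the *norm condition*
$$\|g-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|. \tag{1.1}$$
Otherwise it is arbitrary.

Berahas, Cao and Scheinberg [1] analyzed a line search for this setting. It relaxes the Armijo test by twice the noise level $\epsilon_f$, divides the step size by $\tau$ after an accepted step, and multiplies it by $\tau$ after a rejected one. For $\delta<1/2$ and $\epsilon^2\gtrsim\epsilon_fLD^2$, they bound the expected number of iterations needed to reach accuracy $\epsilon$ by $O(LD^2/\epsilon)$. Here $D$ is *assumed* to bound the distance from a minimizer to every iterate of every realization. The authors note that the iterates might leave a bounded region, and suggest confining them to a region known to contain a solution.

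Related analyses make similar assumptions. The convex results of [4] use bounded level sets, and those of [7, 11] use bounded iterates. The general convex result of the recent accelerated method [14] assumes a bounded auxiliary trajectory. Nguyen, Scheinberg and Tran [10] obtain bounds in terms of the initial distance, but they require exact function values and a mean square gradient error of at most $\alpha_k^{-2}k^{-2-\beta}$ for some $\beta>0$. This excludes arbitrary estimates. The framework of [12] permits arbitrary estimates, but it bounds the gradient norm, which does not control the optimality gap when the iterates diverge.

We ask whether the algorithm of [1] keeps its iterates bounded by itself, and whether $D$ can be replaced by the initial distance to a solution. The question arises whenever the solution set is unbounded, as in underdetermined problems. The answer depends on the backtracking factor.

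**Assumptions.** The following hold throughout. All norms are Euclidean.

**Assumption 1.1 (Smoothness and convexity).** The function $\phi$ is convex and has an $L$-Lipschitz gradient.

**Assumption 1.2 (Existence of a minimizer).** The function $\phi$ attains its minimum $\phi^\star$ at some $x^\star$. We write $R=\|x_0-x^\star\|$.

**Assumption 1.3 (Bounded noise).** Every evaluation satisfies $|f(x)-\phi(x)|\le\epsilon_f$.

**Summary of Results.** Let $N_\epsilon$ be the first $k$ with $\phi(x_k)-\phi^\star\le\epsilon$. For $0\le\delta<1/2$, define
$$\delta_\star=\frac{\tau}{1+\tau},\qquad \nu_\star=\frac{\log\big((1-\delta)/\delta\big)}{\log(1/\tau)}\in(0,\infty].$$
Then $\nu_\star>1$ exactly when $\delta<\delta_\star$. For $\epsilon_f=0$ we prove the following.

| Regime | Behavior | Reference |
|---|---|---|
| $\delta<\delta_\star$ | The iterates converge almost surely, and $\mathbb E[N_\epsilon^\nu]\le C(LR^2/\epsilon)^\nu$ for $1\le\nu<\nu_\star$. | Corollary 4.5 |
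| $\delta=\delta_\star$ | The iterates can tend to infinity with probability arbitrarily close to one. | Theorem 5.3 |
| $\delta>\delta_\star$ | One can have $N_\epsilon=\infty$ with probability arbitrarily close to one. | Theorem 5.2(a) |

For example, the threshold is $1/3$ when $\tau=1/2$. The exponent $\nu_\star$ is sharp, since any higher moment of $N_\epsilon$ can be infinite (Theorem 5.2(b)). The counterexamples lie in $\mathbb R^3$, and their uncorrupted gradients are exact.

For $\epsilon_f>0$ and $\delta<\delta_\star$, Theorem 4.4 recovers the complexity and the convergence neighborhood of [1] at any fixed confidence level, with a multiple of $R$ in place of $D$. The constants depend on $n$. Theorem 4.6 gives a weaker polynomial bound whose constants do not.

The proofs build on two existing ideas. The logarithm of the step size is compared with a random walk, as in [4, 8]; here the large step sizes are the ones that matter. Steps are also sorted by a finite net of directions, as in the theory of self-contracted curves [2, 3, 5, 6, 9, 13]. Our paths are not self-contracted, and with noise they are not even monotone, so we prove the required geometric estimates in full. Our contribution concerns $\delta>0$, and we claim no novelty for the special case $\delta=\epsilon_f=0$.

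**Organization.** Section 2 states the algorithm. Section 3 develops the estimates on step sizes and paths. Section 4 proves the upper bounds, and Section 5 gives the counterexamples. Section 6 contains final remarks.

## 2. The Modified Line Search Algorithm

**Algorithm 2.1** (from [1]). Choose $x_0$, $\alpha_0>0$ and $c_1,\tau\in(0,1)$. For $k=0,1,2,\dots$:

1. Obtain a gradient estimate $g_k$ and a search direction $d_k$.
2. Test whether $f(x_k+\alpha_kd_k)\le f(x_k)+c_1\alpha_kd_k^Tg_k+2\epsilon_f$.
3. If so, the iteration is *successful*: set $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\alpha_k/\tau$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\tau\alpha_k$.

Let $\mathcal F_k$ be the history up to and including iteration $k$. An iteration is *true* if $g_k$ satisfies (1.1) at $x_k$. We use the general descent conditions of [1].

**Assumption 2.2 (Gradients and directions).** For all $k$, $\mathbb P(k\text{ is true}\mid\mathcal F_{k-1})\ge1-\delta$, and
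$$d_k^Tg_k\le-\beta\|d_k\|\|g_k\|,\qquad \kappa_1\|g_k\|\le\|d_k\|\le\kappa_2\|g_k\|.$$
Here $\beta\in(0,1]$, $\kappa_1,\kappa_2>0$, and $\theta\in[0,1)$ satisfies $\theta/(1-\theta)<(1-c_1)\beta$.

The choice $d_k=-g_k$ corresponds to $\beta=\kappa_1=\kappa_2=1$. We write
$$s_k=x_{k+1}-x_k,\qquad \Gamma_k=\|\nabla\phi(x_k)\|,\qquad \Delta_k=\phi(x_k)-\phi^\star.$$
Let $\bar\alpha$ be the largest of $\alpha_0,\tau\alpha_0,\tau^2\alpha_0,\dots$ such that
$$\bar\alpha L\le\min\Big\{1,\ \frac2{\kappa_2}\Big[(1-c_1)\beta-\frac{\theta}{1-\theta}\Big]\Big\}.$$

In Sections 3 and 4, Assumption 2.2 is in force. There $C$ denotes a constant that may change from line to line. It depends only on $c_1,\tau,\theta,\delta,\beta,\kappa_1,\kappa_2,\alpha_0L$ and the exponent $\nu$, unless dependence on $n$ is stated.

The next lemma is essentially contained in [1, Section 4.2].

**Lemma 2.3.** Let $a=c_1\beta/\kappa_2$, $b=\kappa_1(1-\theta)$ and $c=c_1\beta(1-\theta)$.

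(i) Every iteration satisfies $\Delta_{k+1}\le\Delta_k-a\|s_k\|^2/\alpha_k+4\epsilon_f$.

(ii) A true successful iteration satisfies $\|s_k\|\ge b\alpha_k\Gamma_k$ and $\Delta_{k+1}\le\Delta_k-c\Gamma_k\|s_k\|+4\epsilon_f$.

(iii) A true iteration with $\alpha_k\le\bar\alpha$ is successful.

*Proof.* A successful iteration has $\Delta_{k+1}\le\Delta_k-c_1\beta\|g_k\|\|s_k\|+4\epsilon_f$ and $\|g_k\|\ge\|s_k\|/(\kappa_2\alpha_k)$. This gives (i), which is trivial for unsuccessful iterations. On a true iteration $\|g_k\|\ge(1-\theta)\Gamma_k$, which gives (ii). For (iii), smoothness yields
$$\phi(x_k+\alpha_kd_k)-\phi(x_k)\le\alpha_kd_k^Tg_k+\alpha_k\Big[\frac\theta{1-\theta}+\frac{\alpha_kL\kappa_2}2\Big]\|d_k\|\|g_k\|\le c_1\alpha_kd_k^Tg_k,$$
and the term $2\epsilon_f$ absorbs the noise. ∎

## 3. Analysis of the Step Size Process and of the Path

### 3.1. The step size process

**Definition 3.1.** An iteration is *productive* if it is true and successful and has $\alpha_k\ge\bar\alpha$. For $t\ge0$, let $t^+$ be the first productive index greater than $t$, and let
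$$A_t=\sum_{t\le k<t^+}\max\{\alpha_k,\bar\alpha\}.$$

**Lemma 3.2.** If $1\le\nu<\nu_\star$, then $\mathbb E[A_t^\nu\mid\mathcal F_t]^{1/\nu}\le C\alpha_t$ on the event $\{\alpha_t\ge\bar\alpha\}$.

*Proof.* Let $U_k=\max\{\alpha_k/\bar\alpha,\ \bar\alpha/\alpha_k\}$. We always have $U_{k+1}\le U_k/\tau$. By Lemma 2.3(iii), a true iteration that is not productive is either successful with $\alpha_k<\bar\alpha$ or unsuccessful with $\alpha_k>\bar\alpha$. In both cases $U_{k+1}=\tau U_k$. Hence
$$\mathbb E\big[U_{k+1}^\nu\mathbb 1\{k\text{ is not productive}\}\mid\mathcal F_{k-1}\big]\le qU_k^\nu,\qquad q=\delta\tau^{-\nu}+(1-\delta)\tau^\nu.$$
We have $q<1$ whenever $\delta/(1-\delta)<\tau^\nu<1$, that is, whenever $0<\nu<\nu_\star$. By induction,
$$\mathbb E\big[U_{t+i}^\nu\mathbb 1\{t+i\le t^+\}\mid\mathcal F_t\big]\le q^{i-1}(U_t/\tau)^\nu,\qquad i\ge1. \tag{3.1}$$
Since $\max\{\alpha_k,\bar\alpha\}\le\bar\alpha U_k$ and $\bar\alpha U_t=\alpha_t$, Minkowski's inequality completes the proof. ∎

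### 3.2. Chains of cuts

A productive iteration yields a halfspace that excludes the current iterate and, up to noise, contains all later ones. The other iterations move the iterate without such a guarantee. The following deterministic notion covers both kinds.

**Definition 3.3.** A *$\gamma$-chain* in $\mathbb R^n$ with index set $I=\{0,\dots,N-1\}$, $N\ge1$, consists of points $x_0,\dots,x_N$, positive numbers $\ell_k\ge\|x_{k+1}-x_k\|$, and affine functions (*cuts*)
$$m_k(x)=h_k+u_k^T(x-x_k),\qquad \|u_k\|\le1,\quad 0\le h_k\le\ell_k,$$
such that $m_k(x_j)\le\gamma(\ell_k+\dots+\ell_{j-1})$ for all $k<j\le N$.

For $J\subseteq I$, let $\ell(J)=\sum_{k\in J}\ell_k$ and $h(J)=\sum_{k\in J}h_k$. Restricting a $\gamma$-chain to an interval of indices gives another $\gamma$-chain.

**Lemma 3.4.** For every $n\ge0$ and $\eta\in(0,1]$ there is $\rho=\rho_n(\eta)\in(0,1)$ with the following property. If a $\rho$-chain in $\mathbb R^n$ has $h(I)\ge\eta\ell(I)$, then $m_k(x_i)\ge\rho\ell(I)$ for some $i,k\in I$.

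*Proof.* We use induction on $n$. For $n=0$ take $\rho=\eta/2$. Then $h_k=m_k(x_{k+1})\le\eta\ell_k/2$, so the hypothesis never holds.

For $n\ge1$, set
$$\sigma=\tfrac12\rho_{n-1}(\eta/4),\qquad \mu=\frac{\sigma\eta}4,\qquad \zeta=\frac\mu{4n},\qquad \rho=\frac{\mu\eta}{48|W|},$$
where $W$ is a finite $\zeta\sigma$-net of the ball of radius $2$. Call an interval $J$ *flat* if some unit vector $v$ satisfies $|u_k^Tv|\le\sigma$ for all $k\in J$. Partition $I$ from left to right into blocks, closing each block as soon as it ceases to be flat. Every block is flat after its last index is deleted, and only the final block can itself be flat.

Call a block $J$ *heavy* if $h(J)\ge\eta\ell(J)/2$. Since $h_k\le\ell_k$, the heavy blocks have total length at least $\eta\ell(I)/2$.

*Step 1: every heavy block $J$ contains $i,k$ with $m_k(x_i)\ge\mu\ell(J)$.* If the last index $k$ of $J$ has $h_k\ge\eta\ell(J)/4$, take $i=k$. Otherwise, the flat interval $J'$ obtained by deleting that index satisfies $\ell(J')\ge h(J')\ge\eta\ell(J)/4$.

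Project the points and the vectors $u_k$ of $J'$ onto $v^\perp$. This changes each $m_k(x_j)$ by at most $\sigma\|x_j-x_k\|$. Since $\rho\le\sigma$, the result is a $2\sigma$-chain in dimension $n-1$. By induction, some projected value is at least $2\sigma\ell(J')$. The corresponding original value is at least $\sigma\ell(J')\ge\mu\ell(J)$.

If some heavy block has length at least $\eta\ell(I)/4$, Step 1 finishes the proof. We may therefore assume that the heavy blocks that are not flat have total length at least $\eta\ell(I)/4$.

*Step 2: rounding a cut to the net.* Let $J$ be such a block, with $i,k$ as in Step 1. Since $J$ is not flat, $\operatorname{conv}\{\pm u_j:j\in J\}$ contains the ball of radius $\sigma$. Choose $k_1,\dots,k_n\in J$ maximizing $|\det(u_{k_1},\dots,u_{k_n})|$. By Cramer's rule, each $u_j$ with $j\in J$ equals $\sum_rt_ru_{k_r}$ for some $t\in[-1,1]^n$. The same then holds for every vector in that ball. Consider
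$$\hat m=m_k+\zeta\sum_{r=1}^n(1+t_r)m_{k_r},\qquad t\in[-1,1]^n.$$
As $t$ varies, $\nabla\hat m$ covers a ball of radius $\zeta\sigma$ whose center has norm at most $2$. We can thus choose $t$ so that $\nabla\hat m\in W$. The function $\hat m$ is a nonnegative combination of cuts from $J$ with total weight at most $2$. Since $m_{k_r}(x_i)\ge-\ell(J)$,
$$\hat m(x_i)\ge(\mu-2n\zeta)\ell(J)=\mu\ell(J)/2.$$

*Step 3: adding parallel cuts.* Some element of $W$ is shared by blocks $J_1<\dots<J_M$ of total length at least $\eta\ell(I)/(4|W|)$. Denote their functions and points from Step 2 by $\hat m_r$ and $y_r$. Let $I_r$ be the smallest interval containing $J_r$ and $J_{r+1}$. Then $\hat m_r(y_{r+1})\le2\rho\ell(I_r)$ and $\sum_r\ell(I_r)\le2\ell(I)$. The differences $\hat m_{r+1}-\hat m_r$ are constant functions, so
$$\hat m_M(y_1)=\hat m_1(y_1)+\sum_{r<M}(\hat m_{r+1}-\hat m_r)(y_{r+1})\ge\Big(\frac{\mu\eta}{8|W|}-4\rho\Big)\ell(I)=2\rho\ell(I).$$
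Hence one of the cuts forming $\hat m_M$ is at least $\rho\ell(I)$ at $y_1$. ∎

**Lemma 3.5.** For every $n$ and $\eta\in(0,1]$ there are $\gamma_0>0$ and $K<\infty$ with the following property. Consider a $\gamma_0$-chain, a point $x^\star$ and a number $R>0$ such that $\|x_0-x^\star\|\le R$ and $m_k(x^\star)\le0$ for all $k$. Let $r_k=R+\sum_{j<k}\ell_j$. Then
$$\sum_{k<N}\frac{h_k}{r_k}\le\eta\log_2\frac{r_{N-1}}R+K.$$

*Proof.* Translate so that $x^\star=0$. Then $h_k\le u_k^Tx_k\le\|x_k\|\le r_k$. Put $\rho'=\eta\rho_n(\eta/2)/2$ and $\gamma_0=\rho'/4$.

Let $R_j=2^jR$ and $I_j=\{k<N:R_j\le r_k<2R_j\}$. At most $1+\log_2(r_{N-1}/R)$ of these intervals are nonempty. Deleting the last index of $I_j$ leaves an interval $I_j'$ with $\ell(I_j')<R_j$. Each $I_j$ therefore contributes at most $2$ to the sum. It contributes at most $\eta$ unless $h(I_j)\ge\eta R_j$, in which case we call $j$ *exceptional*.

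For exceptional $j$, either the last index of $I_j$ has $h_k\ge\eta R_j/2$, or
$$\ell(I_j')\ge h(I_j')\ge\eta R_j/2\ge\eta\ell(I_j')/2.$$
Using Lemma 3.4 in the second case, we find $i,k\in I_j$ with $m_k(x_i)\ge\rho'R_j$. Set $z_j=x_i/R_j$, so that $\|z_j\|\le2$.

If $j'>j$ is also exceptional, the chain condition gives $m_k(R_{j'}z_{j'})\le2\gamma_0R_{j'}$. Since $m_k$ is affine and $m_k(0)\le0$, it follows that $m_k(R_jz_{j'})\le2\gamma_0R_j$. As $m_k$ is $1$-Lipschitz, $\|z_j-z_{j'}\|\ge\rho'/2$. By comparing volumes, there are at most $(1+8/\rho')^n$ exceptional indices. Take $K=1+2(1+8/\rho')^n$. ∎

## 4. Convergence Analysis below the Threshold

Let $\delta<\delta_\star$ and $1\le\nu<\nu_\star$. We may assume $\Delta_0>\epsilon$, since otherwise $N_\epsilon=0$. Then $\bar\alpha\epsilon\le R^2$, because $\Delta_0\le LR^2/2$. Fix $D\ge R$, which is now only a parameter of the analysis, and define
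$$\lambda=\frac{\bar\alpha\epsilon}D,\qquad \gamma=\frac{4\epsilon_fD^2}{\bar\alpha\epsilon^2},\qquad \ell_k=\|s_k\|+\lambda,\qquad r_k=R+\sum_{j<k}\ell_j.$$
The term $\lambda$ lets $r_k$ control both the length of the path and the number of iterations. Let $T$ be the first $k$ such that $k=N_\epsilon$ or $r_k>D$. We assume
$$\gamma\le\min\{1,\ bc/2\}. \tag{4.1}$$

Since $\lambda\le R$, we have $T\lambda\le r_{T-1}\le D$. For $k<T$, convexity and $\|x_k-x^\star\|\le r_k\le D$ give
$$\epsilon<\Delta_k\le\Gamma_kr_k,\qquad \lambda\le\bar\alpha\Gamma_k,\qquad 4\epsilon_f=\gamma\lambda\epsilon/D\le\gamma\lambda\Gamma_k. \tag{4.2}$$

For productive $k<T$, set $h_k=c\|s_k\|/2$ and $u_k=\nabla\phi(x_k)/\Gamma_k$. For all other $k<T$, set $h_k=0$ and $u_k=0$. Let $H_k=\sum_{j<k}h_j/r_j$.

**Lemma 4.1.** Every productive $k<T$ satisfies
$$\alpha_k\Gamma_k\le\frac{2h_k}{bc},\qquad \Delta_{k+1}\le\Delta_k-\Gamma_kh_k. \tag{4.3}$$
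The points $x_0,\dots,x_T$ with the data above form a $\gamma$-chain, and $m_k(x^\star)\le0$ for all $k<T$.

*Proof.* Lemma 2.3(ii) and (4.2) give $\|s_k\|\ge b\alpha_k\Gamma_k\ge b\lambda$. By (4.1), $4\epsilon_f\le\Gamma_kh_k$, and (4.3) follows. For $k<j\le T$, convexity and Lemma 2.3(i) give
$$\Gamma_km_k(x_j)\le\Gamma_kh_k+\Delta_j-\Delta_k\le4\epsilon_f(j-k)\le\gamma\Gamma_k\lambda(j-k).$$
Likewise, $\Gamma_km_k(x^\star)\le\Gamma_kh_k-\Delta_k\le0$. For the remaining indices, $m_k\equiv0$. ∎

The next lemma bounds all the movement between productive iterations using only the gradient at the start of that period. It holds even if false iterations move to points with much larger gradients.

**Lemma 4.2.** For $t<T$ and $t'=\min\{t^+,T\}$,
$$r_{t'}^2\le r_t^2+CA_t\Gamma_tr_t.$$

*Proof.* Let $J=t'-t$ and $S=\sum_{t\le k<t'}\|s_k\|$, so that $r_{t'}=r_t+S+J\lambda$. We have $J\bar\alpha\le A_t$ and $J\lambda\le D$. By (4.2),
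$$J\lambda\le A_t\Gamma_t,\qquad (J\lambda)^2\le DJ\lambda\le A_t\epsilon\le A_t\Gamma_tr_t.$$
The Cauchy–Schwarz inequality and Lemma 2.3(i) give
$$aS^2\le A_t(\Delta_t-\Delta_{t'}+4\epsilon_fJ).$$

We bound the right-hand side in two ways. First, $\Delta_t-\Delta_{t'}\le\Gamma_tS$ by convexity, and $4\epsilon_fJ\le A_t\Gamma_t^2$. Thus $aS^2\le A_t\Gamma_tS+(A_t\Gamma_t)^2$, which implies $S\le CA_t\Gamma_t$. Second, $\Delta_t-\Delta_{t'}\le\Gamma_tr_t$ and $4\epsilon_fJ\le\epsilon\le\Gamma_tr_t$. Thus $S^2\le CA_t\Gamma_tr_t$. Substitute these bounds into
$$r_{t'}^2=r_t^2+2r_t(S+J\lambda)+(S+J\lambda)^2.\qquad∎$$

**Lemma 4.3.** There are constants $C$ and $C_\nu>0$, independent of $n$, such that
$$\mathbb E\big[r_T^{2\nu}e^{-C_\nu H_T}\big]\le CR^{2\nu}.$$

*Proof.* On $\{t<T,\ \alpha_t\ge\bar\alpha\}$, Lemmas 3.2 and 4.2 and Minkowski's inequality give
$$\mathbb E[r_{t'}^{2\nu}\mid\mathcal F_t]\le r_t^{2\nu}(1+C\alpha_t\Gamma_t/r_t)^\nu.$$
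For $t=0$ this is at most $CR^{2\nu}$, since $\Gamma_0\le LR$. For productive $t$ it is at most $r_t^{2\nu}e^{C_\nu h_t/r_t}$, by (4.3).

Set $t_0=0$, $t_{i+1}=\min\{t_i^+,T\}$ and $Y_i=r_{t_i}^{2\nu}e^{-C_\nu H_{t_i}}$. For $i\ge1$, the event $\{t_i=t<T\}$ belongs to $\mathcal F_t$. On this event $t$ is productive, and $H_{t_{i+1}}=H_t+h_t/r_t$ is $\mathcal F_t$-measurable. If $t_i=T$, then $Y_{i+1}=Y_i$. Hence
$$\mathbb E[Y_{i+1}]\le\mathbb E[Y_i]\le\dots\le\mathbb E[Y_1]\le CR^{2\nu}.$$
Finally, $t_i=T$ for all $i\ge D/\lambda$. ∎

**Theorem 4.4.** Let $\delta<\delta_\star$ and $1\le\nu<\nu_\star$. There is a constant $C$, depending also on $n$, such that the following holds for all $\epsilon>0$ and $D\ge R$ with $\epsilon^2\ge C\epsilon_fLD^2$. With probability at least $1-C(R/D)^{2\nu}$,
$$N_\epsilon\le\frac{D^2}{\bar\alpha\epsilon}\qquad\text{and}\qquad R+\sum_{k<N_\epsilon}\|x_{k+1}-x_k\|\le D. \tag{4.4}$$

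*Proof.* Choose $\nu'\in(\nu,\nu_\star)$ and then $\eta\in(0,1]$ with $C_{\nu'}\eta\le2(\nu'-\nu)\log2$. Let $\gamma_0$ and $K$ be given by Lemma 3.5. For $C$ large, the condition on $\epsilon$ implies both (4.1) and $\gamma\le\gamma_0$.

By Lemmas 3.5 and 4.1, every realization satisfies $H_T\le\eta\log_2(D/R)+K$. Thus $e^{C_{\nu'}H_T}\le C(D/R)^{2(\nu'-\nu)}$. Lemma 4.3 with exponent $\nu'$ and Markov's inequality give
$$\mathbb P(r_T>D)\le C(R/D)^{2\nu}.$$
If $r_T\le D$, then $T=N_\epsilon$, and (4.4) follows. ∎

For a failure probability $p$, take $D$ proportional to $Rp^{-1/(2\nu)}$. The theorem gives $N_\epsilon\le Cp^{-1/\nu}LR^2/\epsilon$ whenever $\epsilon^2\ge Cp^{-1/\nu}\epsilon_fLR^2$.

**Corollary 4.5.** Let $\epsilon_f=0$ and $\delta<\delta_\star$. Then $x_k$ converges almost surely to a minimizer. For $1\le\nu<\nu_\star$, with $C$ depending also on $n$,
$$\mathbb E\Big[\Big(\sum_{k\ge0}\|s_k\|\Big)^{2\nu}\Big]\le CR^{2\nu},\qquad \mathbb E[N_\epsilon^\nu]\le C\Big(\frac{LR^2}\epsilon\Big)^\nu.$$

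*Proof.* Theorem 4.4 now applies to every $D\ge R$. Use it with an exponent $\nu'\in(\nu,\nu_\star)$ and integrate the tail bounds. This bounds the stated moments of $N_\epsilon$ and of $\sum_{k<N_\epsilon}\|s_k\|$.

Let $\epsilon\downarrow0$. Either $N_\epsilon\to\infty$, or a minimizer is reached, after which all steps vanish by Lemma 2.3(i). Monotone convergence gives the bound on the total length, so $x_k$ converges almost surely. The limit is a minimizer because $\Delta_k$ is nonincreasing and each $N_\epsilon$ is almost surely finite. ∎

The dependence on $n$ enters only through Lemma 3.5. It can be exchanged for a higher power of $1/\epsilon$.

**Theorem 4.6.** Let $\delta<\delta_\star$ and $1\le\nu<\nu_\star$. There is $C$, independent of $n$, such that (4.4) holds with probability at least
$$1-C(\Delta_0/\epsilon)^{C_\nu}(R/D)^{2\nu}$$
whenever $0<\epsilon<\Delta_0$, $D\ge R$ and $\epsilon^2\ge C\epsilon_fLD^2$. In particular, if $\epsilon_f=0$, then $\mathbb E[N_\epsilon]\le C(LR^2/\epsilon)^C$ in every dimension.

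*Proof.* For productive $k\le T-2$, (4.2) and (4.3) give
$$h_k/r_k\le(\Delta_k-\Delta_{k+1})/\Delta_k\le\log(\Delta_k/\Delta_{k+1}).$$
For the other $k\le T-2$, Lemma 2.3(i) gives $0\le\log(\Delta_k/\Delta_{k+1})+4\epsilon_f/\epsilon$. Moreover, $4\epsilon_fT/\epsilon\le1$ and $h_{T-1}/r_{T-1}\le1$. Hence $H_T\le\log(\Delta_0/\epsilon)+2$. Apply Lemma 4.3 and Markov's inequality. Integrating the resulting tail gives the last claim. ∎

**Proposition 4.7 (Capped step sizes).** Suppose successful iterations set $\alpha_{k+1}=\min\{\alpha_k/\tau,\alpha_{\max}\}$, where $\alpha_{\max}=\alpha_0\tau^{-j}$ for an integer $j\ge0$. Then the results of this section hold for every $\delta<1/2$ and every $\nu\ge1$, with constants depending also on $j$.

*Proof.* Inequality (3.1) remains valid, with $q<1$, for any fixed exponent in $(0,\nu_\star)$. Since $U_k\ge1$, it gives $\mathbb P(t^+\ge t+i\mid\mathcal F_t)\le Cq^{i-1}$ on $\{\alpha_t\ge\bar\alpha\}$. As $A_t\le\alpha_{\max}(t^+-t)$, Lemma 3.2 holds for every $\nu\ge1$. That lemma was the only use of the restriction $\nu<\nu_\star$. ∎

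## 5. Sharpness of the Threshold

In this section $\epsilon_f=0$, $d_k=-g_k$ and $0<\delta<1/2$. The parameters $c_1,\tau,\alpha_0$ are arbitrary, and constants may depend on them and on $\delta$. Each iteration is independently *corrupted* with probability $\delta$. Uncorrupted iterations return the exact gradient, so Assumption 2.2 holds for every admissible $\theta$. We work in $\mathbb R^3$; unused coordinates extend the examples to any $n\ge3$.

### 5.1. Controlling the step size

Choose $0<\vartheta_1<\vartheta_2\le2\vartheta_1$ with
$$\frac{1-c_1}{\tau^{-1}-1+c_1}<\vartheta_1^2<\vartheta_2^2<\frac{1-c_1}{c_1}.$$
Put $\bar t=\vartheta_1/\vartheta_2\in[1/2,1)$ and $L_0=\big(1-c_1(1+\vartheta_2^2)\big)/\alpha_0\in(0,1/\alpha_0)$. Our examples have the form
$$\phi(v,y)=\psi(v)+y^2/\alpha_0,\qquad v=(u,z)\in\mathbb R^2,\quad y\in\mathbb R,$$
where $\psi$ is convex with an $L_0$-Lipschitz gradient and minimum value $0$. Thus $L=2/\alpha_0$ and $\phi^\star=0$. Call a point *balanced* if $\nabla\psi(v)\ne0$ and
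$$\vartheta(v,y):=\frac{2|y|}{\alpha_0\|\nabla\psi(v)\|}\in[\vartheta_1,\vartheta_2].$$

**Lemma 5.1.** Let $x_k=(v,y)$ be balanced, and let $\alpha_k=\alpha_0\tau^{-j}$ for an integer $j\ge0$.

(i) If $g_k=\nabla\phi(x_k)$, the iteration is successful exactly when $j=0$. In that case $x_{k+1}=(v-\alpha_0\nabla\psi(v),-y)$.

(ii) Let $x'=(v',y')$, where $y'/y\in[0,1]$ and $\psi(v')\le\psi(v)-\|v'-v\|^2/\alpha_k$. The estimate $g_k=(x_k-x')/\alpha_k$ gives a successful iteration with $x_{k+1}=x'$.

*Proof.* Write $G=\|\nabla\psi(v)\|$ and $\alpha=\alpha_k$. A gradient step changes $y^2/\alpha_0$ by $\alpha\vartheta^2G^2(\alpha/\alpha_0-1)$. It changes $\psi$ by $-\alpha G^2(1-e)$ for some $e\in[0,\alpha L_0/2]$. The acceptance test is therefore
$$e+\vartheta^2(\alpha/\alpha_0-1+c_1)\le1-c_1.$$
By the choice of constants, this holds for $\alpha=\alpha_0$ and fails for $\alpha\ge\alpha_0/\tau$. Part (ii) follows from $(y^2-y'^2)/\alpha_0\ge(y-y')^2/\alpha_k$ and $c_1<1$. ∎

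Every corrupted estimate will be of the form in (ii). If the iterate ever ceases to be balanced, the oracle returns exact gradients from then on. Until that time, the *level* $j$ follows a Markov chain. It moves from $0$ to $1$. From $j\ge1$ it moves up on a corrupted iteration and down otherwise. We define this chain for all time from the corruption indicators. An *exact step* is an uncorrupted iteration at level $0$.

The excursions of the chain from $0$ are independent, identically distributed and almost surely finite. Let $\hat\alpha$ be the largest step size at a corrupted iteration of an excursion, or $0$ if there is none. By the gambler's ruin formula, an excursion reaches level $j+1$ with probability
$$\frac{\tau^{-\nu_\star}-1}{\tau^{-(j+1)\nu_\star}-1}\ge(1-\tau^{\nu_\star})\tau^{j\nu_\star}.$$
For $j\ge1$ this requires a corrupted iteration at level $j$. Hence, with $c_0=\tau^{\nu_\star}(1-\tau^{\nu_\star})$,
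$$\mathbb P(\hat\alpha\ge A)\ge c_0(\alpha_0/A)^{\nu_\star}\qquad\text{for all }A\ge\alpha_0. \tag{5.1}$$

### 5.2. Failure above the threshold and the critical moment

**Theorem 5.2.** In each case below there are a function $\phi$, a starting point and an oracle of the form just described with the stated property.

(a) If $\delta>\delta_\star$ and $p\in(0,1)$, then with probability at least $1-p$ we have $\|x_k\|\to\infty$ and $\phi(x_k)-\phi^\star\ge1/8$ for all $k$.

(b) If $\nu>\nu_\star$, then $\mathbb E[N_\epsilon^\nu]=\infty$ for $\epsilon=1/10$.

*Proof.* In case (a) put $\nu=1$, so that $\nu>\nu_\star$ in both cases. Choose $B\ge4$ such that
$$18B^2\ge1/\tau,\qquad (18B^2)^{\nu_\star}<B^{2\nu}. \tag{5.2}$$

*The function.* For a large integer $i_0\ge1$, let
$$e_i(u,z)=\frac{3u}{B^i}-\frac z{(3B)^i}-1,\qquad w_i=\nabla e_i,\qquad \psi=\frac12\sum_{i\ge i_0}\max\{e_i,0\}^2.$$
The sum is locally finite, $\psi$ is convex, and $\psi(0)=0$. We have $9B^{-2i}\le\|w_i\|^2\le10B^{-2i}$. The gradient of $\psi$ is Lipschitz with constant $\sum_{i\ge i_0}\|w_i\|^2$, which is at most $L_0$ for large $i_0$.

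For $t\in[0,1]$, define
$$v_i(t)=\big(B^i,(3B)^i\big)-(1-t)\,w_i/\|w_i\|^2.$$
Its first coordinate lies in $(0,B^i]$, and its second lies in $[(3B)^i,\tfrac43(3B)^i]$. At this point $e_i=t$. For $m>i$ we have $e_m\le3/B-1<0$, and for $m<i$ we have $e_m\le3B^{i-m}-(3B)^{i-m}-1<0$. Consequently,
$$\psi(v_i(t))=t^2/2,\qquad \nabla\psi(v_i(t))=tw_i,\qquad (3B)^i\le\|v_i(t)\|\le2(3B)^i.$$

*The oracle.* In *stage* $i$, the iterate has $v=v_i(t)$ and $|y|=\vartheta_1\alpha_0\|w_i\|/2$. It is balanced as long as $t\ge\bar t$, and then $\phi\ge1/8$. Start in stage $i_0$ with $t=1$. An exact step preserves the stage and lowers $t$ by at most $10\alpha_0B^{-2i}$. Put
$$a_i=64\cdot2^i(3B)^{2i+2}=576B^2(18B^2)^i.$$
On a corrupted iteration with $\alpha_k<a_i$, return $g_k=0$. On a corrupted iteration with $\alpha_k\ge a_i$, jump to stage $i+1$ with parameter $t-2^{-i}$. This jump lowers $\psi$ by at least $2^{-i}/4$, moves $v$ by at most $4(3B)^{i+1}$, and shrinks $|y|$. It is therefore permitted by Lemma 5.1(ii).

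Let $\omega=(1-\bar t)/2$. Take $i_0$ so large that $a_{i_0}>\alpha_0$, $\sum_{i\ge i_0}2^{-i}\le\omega$ and $10\alpha_0B^{-2i_0}\le\omega/2$. All jumps together lower $t$ by at most $\omega$. The iterate thus stays balanced as long as the exact steps have lowered $t$ by at most $\omega$ in total.

*Proof of (a).* The stage is determined by the Markov chain, so we regard it as defined for all time. Let $M_i$ be the number of visits to level $0$ during stage $i$. Each visit starts an excursion, which ends the stage if $\hat\alpha\ge a_i$. By (5.1), every stage ends almost surely, and $\mathbb E[M_i]\le(a_i/\alpha_0)^{\nu_\star}/c_0$. By (5.2), for $i_0$ large,
$$\mathbb E\Big[\sum_{i\ge i_0}10\alpha_0B^{-2i}M_i\Big]\le p\,\omega.$$
By Markov's inequality, the sum is at most $\omega$ with probability at least $1-p$. On that event $t\ge\bar t$ forever, and the iterates pass through every stage.

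*Proof of (b).* Fix $i\ge i_0$, and suppose that the first excursion has $\hat\alpha\ge a_i$. On its way up, it has a corrupted iteration at each positive level. Since $a_{m+1}\ge a_m/\tau$, it triggers the jumps out of stages $i_0,\dots,i$ in turn.

The only possible exact step in this excursion is iteration $0$, which lowers $t$ by at most $\omega/2$. Every later exact step lowers $t$ by at most $10\alpha_0B^{-2i}$. Hence $N_{1/10}\ge\omega B^{2i}/(20\alpha_0)$ on this event, and (5.1) gives
$$\mathbb E[N_{1/10}^\nu]\ge c_0\Big(\frac{\alpha_0}{a_i}\Big)^{\nu_\star}\Big(\frac{\omega B^{2i}}{20\alpha_0}\Big)^\nu.$$
By (5.2), the right-hand side tends to infinity with $i$. ∎

In case (a), $\nabla\phi(x_k)\to0$ on the event described. A guarantee on the gradient norm therefore cannot substitute for the boundedness assumption.

### 5.3. The critical case

**Theorem 5.3.** Let $\delta=\delta_\star$ and $p\in(0,1)$. There are a function $\phi$, a starting point and an oracle of the form in Section 5.1 such that $\|x_k\|\to\infty$ with probability at least $1-p$.

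*Proof.* Let $\psi(u,z)=F(u)$, where $F=0$ on $(-\infty,0]$ and $F'(u)=L_0e^{-1/u^2}$ for $u>0$. Direct calculation gives $0\le F''\le L_0$, $F''\le C\sqrt{F'}$, and
$$F'(u-u^3/4)\ge F'(u)/2\qquad\text{for }0<u\le1/2. \tag{5.3}$$
Start with $z=0$, $\vartheta=\vartheta_1$ and $u=u_0\in(0,1/2]$, where $u_0$ is so small that $\alpha_0F'(u)\le u^3/8$ on $(0,u_0]$.

On a corrupted iteration with step size $\alpha$, make the move
$$u\leftarrow u-\xi,\qquad z\leftarrow z+\xi/u,\qquad\text{where }\xi=\frac{u^2}4\min\{\alpha F'(u),u\},$$
with the old value of $u$ on the right-hand sides. Also shrink $|y|$ to restore $\vartheta=\vartheta_1$. By (5.3), $\psi$ decreases by at least $\xi F'(u)/2\ge2\xi^2/(u^2\alpha)$, so Lemma 5.1(ii) applies.

Consider the process $(u,z)$ driven for all time by the Markov chain, these moves and the exact steps. We show first that $z\to\infty$ almost surely, and then that the algorithm follows this process with probability at least $1-p$.

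*Divergence.* The coordinate $u$ stays positive. It decreases to $0$ because level $0$ is visited infinitely often. Its relative decreases therefore have an infinite sum. At a corrupted iteration, the relative decrease of $u$ equals the increase of $z$.

Let $u_m$ be the value of $u$ at the start of the $m$th excursion. An exact step in that excursion has relative decrease $b_m=\alpha_0F'(u_m)/u_m$. Hence $z\to\infty$ on the event $\sum_mb_m<\infty$.

We claim that the $m$th excursion increases $z$ by at least
$$V_m=\frac{u_m}{16}\min\{\hat\alpha F'(u_m),u_m\}\le1.$$
If its corrupted iterations lower $u$ by at least $u_m^3/8$ in total, then $z$ increases by at least $u_m^2/8$. Otherwise $u\ge u_m-u_m^3/4$ throughout the excursion. By (5.3), the iteration with step size $\hat\alpha$ alone then gives the claimed increase.

Here $\nu_\star=1$. Integrating (5.1), and using $u_m/(\alpha_0F'(u_m))\ge e^{1/(2u_m^2)}$, we obtain
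$$\mathbb E[V_m\mid\text{earlier excursions}]\ge\frac{u_mF'(u_m)}{16}\,c_0\alpha_0\log\frac{u_m}{\alpha_0F'(u_m)}\ge\frac{c_0b_m}{32}.$$
Lévy's conditional Borel–Cantelli lemma states that a series of adapted $[0,1]$-valued variables almost surely diverges exactly when the series of their conditional means does. Thus $z\to\infty$ almost surely on the event $\sum_mb_m=\infty$ as well.

*Balance.* After $l$ exact steps we have $l\alpha_0F'(u)\le u_0$, and always $F'(u)\le F'(u_0)$. Put $n_l=\max\{l,1/F'(u_0)\}^{1/2}$. Since $F''\le C\sqrt{F'}$, each subsequent exact step multiplies $F'(u)$ by at least $1-C/n_l$.

Balance can be lost only if $F'(u)$ falls below $\bar t$ times its starting value during an unbroken run of uncorrupted iterations. Suppose that the first exact step of such a run is the $(l+1)$st overall. That step must then be followed by at least $c'n_l-1$ uncorrupted iterations, where $c'>0$ is independent of $l$ and $u_0$. Balance is therefore lost with probability at most
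$$\sum_{l\ge0}(1-\delta)^{c'n_l-1}.$$
By dominated convergence, this tends to $0$ as $u_0\downarrow0$. Choose $u_0$ so that it is at most $p$. ∎

## 6. Final Remarks

For $n\ge3$, $\epsilon_f=0$ and $\delta<1/2$, the iterates of Algorithm 2.1 are almost surely bounded on every admissible convex problem if and only if $\delta<\tau/(1+\tau)$. This does not contradict the convex theorem of [1], whose boundedness hypothesis fails in our examples.

The two thresholds have different origins. The condition $\delta<1/2$ makes the logarithm of the step size drift back toward $\log\bar\alpha$. The condition $\delta<\tau/(1+\tau)$ makes the sum of the step sizes between productive iterations integrable. That sum determines how far false iterations can move along a level set. For a given $\delta<1/2$, one can avoid divergence by choosing $\tau>\delta/(1-\delta)$ or by capping the step size. Neither remedy requires knowing a region that contains a solution.

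The constant in Theorem 4.4 grows very rapidly with $n$, and we have not determined its true order. We also leave open the threshold in dimensions one and two, and the finiteness of the moment of order exactly $\nu_\star$.
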